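# The Exact Dimension-Free Regret of Contextual Learning with Concave Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent sees contexts in $[0,1]^d$, chooses actions in the unit ball of $\mathbb R^k$, and receives gradient estimates of a Lipschitz reward that is concave in the action. We determine the best regret bound against the unrestricted optimal policy that holds for all $k$. It is the value of a regularized optimal transport problem from the contexts to themselves. With exact gradients and contexts known in advance, this identity is exact for every horizon $T$ and every context sequence. With IID contexts and unbiased, possibly action-dependent noise of bounded variance, it holds up to a factor $1+O(1/\ln T)$, uniformly over context distributions. A kernel gradient method that knows $T$ but not the distribution attains this value, up to the same factor, while storing $\tilde O(T^{\frac d{d+2}})$ actions. For contexts with a density, we obtain the optimal constant in front of $T^{\frac{d+1}{d+2}}$ in closed form. In the lower bounds, $k$ and the Lipschitz constant of the gradient may be arbitrarily large.

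## KEYWORDS

Contextual learning, Minimax regret, Optimal transport

## 1 INTRODUCTION

In contextual learning, feedback collected at one context is also informative about nearby contexts. Sharing it widely speeds up learning but biases the actions. This paper finds the optimal way to share gradient feedback when the reward is concave in the action.

Najjar, Baharav and Bistritz [14] share each gradient through a kernel and project the policy onto $n$ basis functions. Their algorithm, Congrad, has regret at most $BT^{\frac{d+1}{d+2}}$ against this policy class, with $B$ independent of $k$. For a fixed class, the exponent is easy to improve. The reward is concave in the coefficients, so ordinary projected gradient ascent has regret $O(\sqrt T)$ [17], with a constant that depends on the class. We therefore ask for the best $k$-independent bound against all policies, which is the benchmark of [2, 12].

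Earlier work determines orders of growth. Hazan and Megiddo [10] run gradient descent in bins of contexts. With value feedback, Li et al. [12] and Akhavan et al. [2] obtain the order $T^{\frac{d+1}{d+2}}$, and [2] matches it from below up to logarithms. With gradient feedback, the binning reduction of [2] gives this order independently of $k$. Exact minimax values are known when there is no context [1, 9]. To our knowledge, neither the value nor its leading constant was known with Lipschitz contexts.

Our first result is an identity. Suppose that gradients are exact and bounded by $G$, that the reward is $L$-Lipschitz in the context, and that $c_1,\dots,c_T$ are announced in advance. Then the best regret bound valid for all $k$ is

$$\min_{W}\ \ G\sum_{j=1}^T\Big(\sum_{t=1}^T W_{tj}^2\Big)^{1/2}+L\sum_{t,j=1}^T W_{tj}\|c_t-c_j\|,\tag{1}$$

where $W$ ranges over doubly stochastic matrices. In particular, the order of arrival is irrelevant. Our second result extends (1), up to a factor $1+O(1/\ln T)$, to noisy gradients and IID contexts from any unknown distribution. It follows that Congrad's exponent cannot be improved against this benchmark, even with exact gradients. For contexts with a density, we also find the best constant.

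A single column of (1), without the row constraints, is the bias–variance objective that Anava and Levy [3] solve for nearest-neighbor regression. The resulting triangular weights also appear in the sharp constants of Korostelev [11] and Donoho [8] for sup-norm regression. Sparse regularizers for optimal transport are studied in [6]. Our lower bound builds on the chain of hidden directions of Nemirovski and Yudin [15], its randomized form [16], and random masking of gradients [4]. The new step is that the optimal transport plan defines an algorithm, while its dual potentials define a reward on which no algorithm does better.

## 2 PROBLEM FORMULATION

Let $C=[0,1]^d$ and let $\mathcal X$ be the closed Euclidean unit ball of $\mathbb R^k$. Fix $G,L>0$ and $\sigma\ge0$, and set

$$\rho(c,z)=L\|c-z\|,\qquad S=\sqrt{G^2+\sigma^2},\qquad q=G^2/S^2 .$$

We call $f:C\to\mathbb R$ *$\rho$-Lipschitz* if $|f(c)-f(z)|\le\rho(c,z)$ for all $c,z$. The open Euclidean ball is denoted by $B(c,a)$. Constants in $O(\cdot)$ depend only on $d,G,L,\sigma$.

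In round $t$, the agent sees $c_t\in C$, plays $x_t\in\mathcal X$, and receives $g_t\in\mathbb R^k$. The reward $r$ is fixed before the first round.

**Assumption 1.** *Each $r(\cdot,c)$ is concave and differentiable, and $\|\nabla_xr\|\le G$ on $\mathcal X\times C$.*

**Assumption 2.** *Each $r(x,\cdot)$ is $\rho$-Lipschitz. Each $\nabla_xr(x,\cdot)$ is Lipschitz, with no prescribed constant.*

The condition on the gradient is kept for comparison with [14]. Our upper bounds do not use it. The feedback comes from a standard stochastic gradient oracle.

**Assumption 3.** *We have $g_t=g(x_t,c_t,\xi_t)$, where the $\xi_t$ are IID and independent of the contexts and of the agent's randomness. For all $x$ and $c$, the vector $g(x,c,\xi_t)$ has mean $\nabla_xr(x,c)$ and total variance at most $\sigma^2$.*

With $r^*(c)=\max_{x\in\mathcal X}r(x,c)$, the expected regret is

$$\sum_{t=1}^T\mathbb E\big[r^*(c_t)-r(x_t,c_t)\big].\tag{2}$$

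The *dimension-free minimax regret* is $\sup_k\inf_{\text{agent}}\sup_{r,g}$ of (2). Agents may randomize, and they know $T,G,L,\sigma$. We write $R(c_1,\dots,c_T)$ for this value when the contexts are announced in advance, and $R_T(\mu)$ when they are IID from a known law $\mu$.

Let $\nu$ be a finite Borel measure on $C$, with total mass $|\nu|$. A kernel $w:C^2\to[0,\infty)$ is *balanced* for $\nu$ if, $\nu$-almost everywhere,

$$\int w(c,z)\,d\nu(z)=1\qquad\text{and}\qquad\int w(c,z)\,d\nu(c)=1 .$$

Its column norms are $\gamma(z)=\|w(\cdot,z)\|_{L^2(\nu)}$. Define

$$\mathrm{cost}(w)=S\int\gamma\,d\nu+\iint w\rho\,d\nu\,d\nu,\qquad \Phi_S(\nu)=\inf_{w\text{ balanced}}\mathrm{cost}(w).\tag{3}$$

We abbreviate $\Phi=\Phi_S$. For $\nu=\sum_t\delta_{c_t}$, the value $\Phi_G(\nu)$ is (1). This includes repeated contexts, since by convexity we may average the rows, and the columns, that share a context.

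## 3 BKA: BALANCED KERNEL GRADIENT ASCENT

Like Congrad, Algorithm 1 spreads each gradient through a kernel. It also uses that kernel to average the stored actions before playing, and the kernel is normalized in both arguments. Combining several learners that are fed one gradient is a standard device (see, e.g., [7]).

> **Algorithm 1** BKA
>
> **Input:** a measure $\nu$, a balanced kernel $w$ of finite cost, and a rounding map $c\mapsto\hat c$ (by default, the identity)
>
> **Initialize:** $y_1(z)=0$ for all $z$
>
> **for** $t=1,2,\dots$ **do**
> - Observe $c_t$ and play $x_t=\int w(\hat c_t,z)\,y_t(z)\,d\nu(z)$
> - Receive $g_t$ and set $y_{t+1}(z)=\mathrm{Proj}_{\mathcal X}\Big(y_t(z)+\dfrac{w(\hat c_t,z)}{S\gamma(z)}\,g_t\Big)$ for all $z$

When $\mu$ is unknown, Algorithm 2 learns a finitely supported $\nu$ from a short prefix. Its parameters are

$$\ell=\ln T,\quad\theta=1/\ell,\quad J=\lceil\log_2T\rceil,\quad H=\lceil T/\ell^3\rceil,\quad T'=(J+1)H .$$

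If $T$ is below a suitable constant $T_0$, it always plays $0$.

> **Algorithm 2** BKA with an unknown distribution
>
> 1. Play the first $T'$ rounds using Algorithm 2 with horizon $T'$. Divide these rounds into blocks $j=0,\dots,J$ of length $H$, and let
> $$U_j(A)=(1+\theta)\tfrac TH\,\#\{\text{contexts of block }j\text{ in }A\}+\ell^7 .$$
> 2. Meanwhile, grow a dyadic partition, starting from $C$. After block $j$, examine each current cube $Q$ of side $s=2^{-j}$ and center $z_Q$. Split it if $(s/\theta)^2\,U_j(B(z_Q,s/\theta))>1$. Otherwise make it a cell with mass $u_Q=U_j(Q)$.
> 3. Compute an optimal kernel for $\sum_Qu_Q\delta_{z_Q}$. Run Algorithm 1 with it for the remaining rounds, rounding each context to the center of its cell.

Only the cubes under examination need counters, so no past contexts are stored. We now state the main results.

**Theorem 1 (Exact Minimax Regret).** *Under Assumptions 1–3 with $\sigma=0$, for every $T$ and all $c_1,\dots,c_T\in C$,*

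$$R(c_1,\dots,c_T)=\Phi_G\Big(\sum_t\delta_{c_t}\Big).$$

*Algorithm 1 attains this value knowing only the multiset of contexts.*

**Theorem 2 (Every Context Distribution).** *Under Assumptions 1–3, for every $T\ge2$ and every probability measure $\mu$ on $C$,*

$$\big(1-O(1/\ln T)\big)\,\Phi(T\mu)\le R_T(\mu)\le\Phi(T\mu).$$

*Algorithm 2 does not know $\mu$ and has regret at most $(1+O(1/\ln T))\,\Phi(T\mu)$. Apart from solving $O(\ln T)$ convex programs that do not involve $k$, it uses $O(kT^{\frac d{d+2}}\ln^dT)$ stored numbers and operations per round.*

**Corollary 3 (Sharp Constants).** *Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$, and set*

$$B_*=\left(\frac{(d+1)(d+2)\,(G^2+\sigma^2)\,L^d}{2\omega_d}\right)^{\frac1{d+2}}.$$

*(a) If $\mu$ is fixed and has a density $p$, then*

$$R_T(\mu)=(1+o(1))\,B_*\,T^{\frac{d+1}{d+2}}\int_Cp^{\frac{d+1}{d+2}}.$$

*(b) If $d=1$ and $\sigma=0$, then $R(\frac1T,\frac2T,\dots,1)=(1+o(1))(\frac32G^2L)^{1/3}T^{2/3}$.*

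*(c) If $d=8$, there are laws $\mu_T$ with $R_T(\mu_T)\ge1.03\,B_*T^{9/10}$ for all large $T$.*

For uniform contexts, the constant in (a) is attained by the triangular kernel, which [14] offers as an example. Part (b) is the non-stationary problem of Besbes et al. [5], with exact gradients and a variation budget $L$ spread evenly over time. By Jensen's inequality and (a), the uniform density is the hardest fixed density. Part (c) shows that a law chosen for the horizon can be harder still.

**Scope.** The upper bounds hold for every $k$ and cover the additive IID noise of [14]. For $\sigma>0$, the matching lower bound uses action-dependent noise. If only additive IID noise is allowed, our results place the minimax regret between $(1-o(1))\Phi_G(T\mu)$ and $\Phi_S(T\mu)$. We do not determine the sharp value for fixed $k$, or under a prescribed Lipschitz constant for the gradient.

## 4 PROPERTIES OF THE TRANSPORT COST

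**Lemma 1.** *Let $\nu,\nu'$ be finite measures on $C$ and let $a>0$.*

*(a) $\Phi(\nu)\ge S\sqrt{|\nu|}$, and $\Phi(\sum_iu_i\delta_{z_i})\le S\sum_i\sqrt{u_i}$.*

*(b) $\Phi(a\nu)\le\max(a,\sqrt a)\,\Phi(\nu)$, and $\Phi_{S\sqrt a}(a\nu)=a\,\Phi_S(\nu)$.*

*(c) $\Phi(\nu+\nu')\le\Phi(\nu)+\Phi(\nu')$.*

*(d) If $\hat\nu$ is the image of $\nu$ under a finite-valued map $c\mapsto\hat c$, then $|\Phi(\nu)-\Phi(\hat\nu)|\le2\int\rho(c,\hat c)\,d\nu$.*

*(e) If $V$ is bounded and $\int(V(z)-\rho(c,z))_+^2\,d\nu(c)\le S^2$ for all $z$, then $\Phi(\nu)\ge\int V\,d\nu$.*

*Proof.* (a) Cauchy–Schwarz gives $\gamma\ge|\nu|^{-1/2}$. The second bound is the cost of the diagonal kernel.

(b) The kernel $w/a$ is balanced for $a\nu$ exactly when $w$ is balanced for $\nu$. This change multiplies the two terms of (3) by $\sqrt a$ and $a$, respectively.

(c) Let $f=d\nu/d(\nu+\nu')$ and $f'=1-f$. Given balanced $w$ and $w'$, the kernel $f(c)f(z)w+f'(c)f'(z)w'$ is balanced for $\nu+\nu'$. The transport terms add. Since $f,f'\le1$, its column norms are at most $f\gamma+f'\gamma'$.

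(d) A balanced kernel for $\hat\nu$ lifts to $w(\hat c,\hat z)$, with the same first term in (3). Conversely, average a balanced kernel for $\nu$ over products of fibers of the map. By the Jensen and Minkowski inequalities, the first term does not increase. In both directions, the second term changes by at most $2\int\rho(c,\hat c)\,d\nu$.

(e) For a balanced $w$, Cauchy–Schwarz gives

$$V(z)=\int w\,(V(z)-\rho)\,d\nu(c)+\int w\rho\,d\nu(c)\le S\gamma(z)+\int w\rho\,d\nu(c).\tag{4}$$

Integrate over $z$. ∎

The next lemma supplies the dual potentials. We write $b_i=b(z_i)$, $V_i=V(z_i)$ and $\rho_{ij}=\rho(z_i,z_j)$.

**Lemma 2.** *Let $\nu=\sum_{i=1}^Nu_i\delta_{z_i}$, with distinct $z_i$ and $u_i>0$. There are $\rho$-Lipschitz functions $b,V$ on $C$ such that*

$$\sum_iu_i\big(V(z)-b_i-\rho(z_i,z)\big)_+^2=S^2\quad\text{for all }z\in C.\tag{5}$$

*The gaps $\varepsilon_i=V_i-b_i$ satisfy $0<\varepsilon_i\le S/\sqrt{u_i}$ and $\Phi(\nu)=\sum_iu_i\varepsilon_i$. The infimum in (3) is attained by a kernel satisfying*

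$$w_{ij}=\gamma_j\,(V_j-b_i-\rho_{ij})_+/S.\tag{6}$$

*Proof.* The balanced kernels form a nonempty compact polytope. No column vanishes there, so the cost is differentiable on it. The constraints are linear, so a minimizer satisfies the KKT conditions. Thus there are numbers $b_i,V_j$ with

$$Sw_{ij}/\gamma_j+\rho_{ij}\ge V_j-b_i,$$

and equality holds when $w_{ij}>0$. This is (6). Multiplying by $u_iu_jw_{ij}$ and summing gives $\Phi(\nu)=\sum_iu_i(V_i-b_i)$.

For each $z$, equation (5) has a unique solution $V(z)$. Squaring (6) and summing against $u_i$ shows that $V(z_j)=V_j$. If $V(z)>V(z')+\rho(z,z')$, the left side of (5) would be strictly larger at $z$ than at $z'$. Hence $V$ is $\rho$-Lipschitz.

Similarly, if $b_i>b_{i'}+\rho_{ii'}$, then (6) would give $\sum_ju_jw_{ij}<\sum_ju_jw_{i'j}$, although both sums equal $1$. Hence $b(c)=\min_i[b_i+\rho(z_i,c)]$ is a $\rho$-Lipschitz extension of the $b_i$.

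Each row $i$ has a positive entry $w_{ij}$, so $V_i\ge V_j-\rho_{ij}>b_i$. The upper bound on $\varepsilon_i$ follows from (5) at $z=z_i$. ∎

**Lemma 3.** *If $\nu\le\nu'$, then $\Phi(\nu)\le\Phi(\nu')$.*

*Proof.* By Lemma 1(d), we may assume that both measures have finite support. We may also assume $\nu\ne0$. Take $b,V$ for $\nu$, and let $w$ be balanced for $\nu'$. Then

$$\Phi(\nu)=\iint w(c,z)\Big(\big[V(z)-b(c)-\rho\big]+\big[V(c)-V(z)+\rho\big]\Big)d\nu(c)\,d\nu'(z).$$

By (5) and Cauchy–Schwarz, the first bracket contributes at most $S\int\gamma\,d\nu'$. The second bracket is nonnegative, so replacing $\nu$ by $\nu'$ can only increase its contribution. The $V$ terms then cancel by balance, and we obtain $\Phi(\nu)\le\mathrm{cost}(w)$. ∎

We next show that the partition of Algorithm 2 loses little, whatever $\mu$ is. Let $\nu=T\mu$ and $T\ge T_0$. Call $u$ an *accurate* estimate of $\nu(A)$ if

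$$\nu(A)\le u\le(1+2\theta)\,\nu(A)+2\ell^7/q .$$

**Lemma 4.** *Apply the splitting rule of Algorithm 2 with any accurate estimates of the ball masses. Let $Q_1,\dots,Q_N$ be the resulting cells, with centers $z_i$.*

*(a) There are numbers $D_i$, each at least the $\rho$-diameter of $Q_i$, such that $D_i\le D_j+\sqrt d\,\theta\rho_{ij}$ and $\sum_i\nu(Q_i)D_i=O(\theta\Phi(\nu))$.*

*(b) $N\ell^7=O(\theta\Phi(\nu))$.*

*(c) If each $u_i$ is an accurate estimate of $\nu(Q_i)$, then $\Phi(\sum_iu_i\delta_{z_i})=(1+O(\theta))\,\Phi(\nu)$.*

*Proof.* All estimates are $O(T)$, so splitting stops by level $J$. Let $a_0=\min(L,S)$. We use a local radius in the spirit of Mettu and Plaxton [13]:

$$h(c)=\max\{a>0:\ a^2\nu(B(c,a))\le1\}.$$

Inclusion of balls shows that $|h(c)-h(z)|\le\|c-z\|$. The function $V=a_0h$ satisfies the condition of Lemma 1(e), so $\int h\,d\nu\le\Phi(\nu)/a_0$.

(a) Since $Q_i$ was not split, its side is at most $\theta h(z_i)$. Thus $D_i=L\sqrt d\,\theta h(z_i)$ has the first two properties. For $c\in Q_i$ we have $h(z_i)\le h(c)+\sqrt d\,\theta h(z_i)$, so $h(z_i)\le2h(c)$. Integrating gives the third.

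(b) Let $N_s$ be the number of split cubes of side $s$, and put $a=s/\theta$. The levels with $a^{-2}<4\ell^7/q$ contain only polylogarithmically many cubes. At any other level, a split cube $Q$ has $\nu(B(z_Q,a))\ge1/(4a^2)$.

Greedily select $N'=\Omega(\theta^dN_s)$ split cubes whose centers are at least $3a$ apart. Let $\nu'\le\nu$ give mass exactly $1/(4a^2)$ to each of their balls, and no mass elsewhere. Apply Lemma 1(e) to $\nu'$, with $V=a_0a$ on these balls and $V=0$ elsewhere. With Lemma 3, this gives $\Phi(\nu)\ge a_0N'/(4a)$. Hence

$$N_s\le\min\big\{s^{-d},\ O(\theta^{-d-1}\Phi(\nu)\,s)\big\}.$$

Summing over dyadic $s$ gives $O(\theta^{-d}\Phi(\nu)^{\frac d{d+1}})$. Since $N\le1+2^d\sum_sN_s$ and $\Phi(\nu)\ge S\sqrt T$, the claim follows.

(c) Let $\hat\nu=\sum_i\nu(Q_i)\delta_{z_i}$. Part (a) and Lemma 1(d) give $\Phi(\hat\nu)=(1+O(\theta))\Phi(\nu)$. By Lemma 3 and Lemma 1(a)–(c),

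$$\Phi(\hat\nu)\le\Phi\Big(\sum_iu_i\delta_{z_i}\Big)\le(1+2\theta)\,\Phi(\hat\nu)+SN\sqrt{2\ell^7/q}.$$

Now apply (b). ∎

Finally, Bernstein's inequality states that a binomial variable $Y$ satisfies $|Y-\mathbb EY|\le\sqrt{2u\,\mathbb EY}+u$ with probability at least $1-2e^{-u}$. Taking $u=\ell^2$ gives

$$\Pr\big(|Y-\mathbb EY|>\tfrac\theta4\,\mathbb EY+3\ell^3\big)\le2e^{-\ell^2}.\tag{7}$$

## 5 UPPER BOUNDS

**Lemma 5.** *Suppose that the contexts are independent and that the sum of the laws of the $\hat c_t$ is at most $\nu$. Then Algorithm 1 has regret at most $\mathrm{cost}(w)+2\sum_t\mathbb E\rho(c_t,\hat c_t)$.*

*Proof.* Let $\pi^*(z)$ be a measurable maximizer of $r(\cdot,z)$, and write $w_t(z)=w(\hat c_t,z)$. Since $r^*$ is $\rho$-Lipschitz,

$$r^*(c_t)-r(\pi^*(z),c_t)\le\big[r^*(\hat c_t)-r^*(z)+\rho(\hat c_t,z)\big]+2\rho(c_t,\hat c_t).\tag{8}$$

Integrate against the probability measure $w_t\,d\nu$, take expectations, and sum over $t$. The bracket is nonnegative, so it contributes at most

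$$\iint w(c,z)\big[r^*(c)-r^*(z)+\rho(c,z)\big]d\nu\,d\nu=\iint w\rho\,d\nu\,d\nu .$$

Next, concavity, the definition of $x_t$, and unbiasedness give

$$\mathbb E\int w_t(z)\big[r(\pi^*(z),c_t)-r(x_t,c_t)\big]d\nu(z)\le\mathbb E\int\big\langle w_t(z)g_t,\ \pi^*(z)-y_t(z)\big\rangle\,d\nu(z).\tag{9}$$

Fix $z$ and let $\eta=1/(S\gamma(z))$. Telescoping $\|y_t(z)-\pi^*(z)\|^2$ as in [17] yields

$$\sum_t\big\langle w_t(z)g_t,\ \pi^*(z)-y_t(z)\big\rangle\le\frac1{2\eta}+\frac\eta2\sum_tw_t(z)^2\|g_t\|^2 .$$

The expectation of the right side is at most $\frac1{2\eta}+\frac\eta2S^2\gamma(z)^2=S\gamma(z)$. Integrating over $z$ and adding the contributions of (8) and (9) proves the lemma. ∎

**Proof of the upper bounds in Theorems 1 and 2.** Lemma 5 with $\nu=\sum_t\delta_{c_t}$ gives the upper bound in Theorem 1. With $\nu=T\mu$, it gives $R_T(\mu)\le\Phi(T\mu)$.

Now consider Algorithm 2. There are $O(T^d)$ dyadic cubes of level at most $J$. By (7), a union bound, and $T/H\le\ell^3$, all its estimates are accurate with probability at least $1-1/T$. Condition on a prefix for which they are. Lemmas 4 and 5 bound the regret in step 3 by $(1+O(\theta))\Phi(T\mu)$. Each round has regret at most $2G$, so the other prefixes add at most $2G$.

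Let $a_T$ be the supremum of the regret of Algorithm 2 divided by $\Phi(T\mu)$, over all $\mu$, $k$ and instances. It is finite by Lemma 1(a). Lemma 1(b) gives

$$a_T\le\sqrt{T'/T}\;a_{T'}+1+O(\theta).$$

Here $\sqrt{T'/T}=O(\theta)$, which is at most $1/2$ for $T\ge T_0$. By induction, $a_T$ is bounded. Substituting this bound gives $a_T\le1+O(\theta)$.

It remains to bound the complexity, for every realization of the contexts. Outside the levels with polylogarithmically many cubes, splitting at side $s$ requires $\Omega(H\theta^2/(Ts^2))$ contexts of the block to lie in the ball. Each context lies in $O(\theta^{-d})$ balls of that level. Hence $N_s\le\min\{s^{-d},O(\theta^{-d-2}Ts^2)\}$, and summing gives $N=O(T^{\frac d{d+2}}\ell^d)$.

By (6), the kernel is described by $O(N)$ numbers. Step 3 therefore takes $O(Nk)$ memory and time per round. The recursive horizons decrease geometrically, so the recursion changes these bounds by a constant factor. ∎

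## 6 LOWER BOUNDS

We attach a chain of hidden orthonormal directions to each cell. The potential $b$ ensures that each observed gradient reveals at most one new direction, taken from the chain of the current cell. The agent then earns at most about $b(c)$, while (5) provides a unit vector that earns about $V(c)$.

**Lemma 6.** *Let $A_1,\dots,A_N\subset C$ be disjoint compact sets, with $z_i\in A_i$ and $\rho(c,z_i)\le D_i$ on $A_i$. Let $\beta\in(0,1)$ satisfy*

$$2D_i\le2D_j+(1-\beta)\rho_{ij}\quad\text{for all }i,j.\tag{10}$$

*Let $m_i$ be positive integers, and take $b,V,\varepsilon_i$ from Lemma 2 for $\sum_im_i\delta_{z_i}$, with $G$ in place of $S$. For every $T$ and $\delta>0$, there are $k$ and a random reward satisfying Assumptions 1–2 with the following property.*

*Fix any contexts $c_t\in A_{i(t)}$ and bits $\xi_t$ such that*

$$n_t:=1+\#\{t'<t:\ i(t')=i(t),\ \xi_{t'}=1\}\le m_{i(t)}\quad\text{for all }t\le T .$$

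*Any agent that receives $\nabla_xr(x_t,c_t)$ only when $\xi_t=1$ has expected regret at least $\sum_t(\beta\varepsilon_{i(t)}-4D_{i(t)})-\delta$.*

*Proof.* **The reward.** Let $M=\sum_im_i$. Let $\Delta>0$ be a lower bound on the $\rho$-distance between different sets $A_i$. Define the $\rho$-Lipschitz functions

$$\varphi_i(c)=\min_{a\in A_i}\big[\beta b(a)+\rho(a,c)\big].$$

Since $b$ is $\rho$-Lipschitz,

$$\varphi_i=\beta b\ \text{ on }A_i,\qquad\varphi_i\ge\beta b+(1-\beta)\Delta\ \text{ on }A_j\text{ for }j\ne i.\tag{11}$$

Choose $\kappa>0$ with $4\kappa(M+1)\le(1-\beta)\Delta$. Draw a uniformly random orthonormal family $\{v_{i,n}:i\le N,\ 1\le n\le m_i\}$ in $\mathbb R^k$. Set

$$f_{i,n}(x,c)=\varphi_i(c)+4\kappa n+G\langle v_{i,n},x\rangle,\qquad r(x,c)=\min_\zeta\Big[\sum_{i,n}\zeta_{i,n}f_{i,n}(x,c)+\frac\kappa2\|\zeta\|^2\Big],$$

where $\zeta$ ranges over the probability simplex.

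This reward is concave in $x$ and $\rho$-Lipschitz in $c$. The minimizer $\zeta^*$ is the Euclidean projection of $-f/\kappa$ onto the simplex, so it is unique and Lipschitz in $(x,c)$. Therefore $\nabla_xr=G\sum\zeta^*_{i,n}v_{i,n}$, and Assumptions 1–2 hold. Also,

$$\min f\le r\le\min f+\kappa/2 .$$

The projection has the form $\zeta^*_{i,n}=(\tau-f_{i,n})_+/\kappa$ with $\tau\le\min f+\kappa$. A piece that exceeds the minimum by at least $\kappa$ thus has weight zero, and deleting it does not change the gradient.

**The agent's reward.** Call $v_{i(t),n_t}$ the *current* vector of round $t$. It becomes *exposed* after that round if $\xi_t=1$. Call round $t$ *good* if $G|\langle v,x_t\rangle|\le\kappa$ for every vector $v$ not yet exposed.

In a good round, (11) shows that the current piece is at most $\beta b(c_t)+4\kappa n_t+\kappa$. Every other unexposed piece is at least $\beta b(c_t)+4\kappa n_t+3\kappa$. The gradient can therefore be computed from the exposed and current pieces alone.

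Consider a simulated run in which gradients are always computed from these pieces alone. In this run, $x_t$ depends only on the exposed vectors and the agent's randomness. Given these, each unexposed vector is uniform on the unit sphere of a subspace of dimension at least $k-M$. Hence $\mathbb E\langle v,x_t\rangle^2\le1/(k-M)$. By Markov's inequality and a union bound, all simulated rounds are good except with probability

$$\frac{TMG^2}{\kappa^2(k-M)}.\tag{12}$$

When they are all good, the real and simulated runs coincide by induction. Writing $j=i(t)$, we then have

$$r(x_t,c_t)\le\beta b_j+D_j+\kappa(4M+2).\tag{13}$$

**The optimal reward.** Let $a_{ij}=(V_j-b_i-\rho_{ij})_+$ and $x^*=G^{-1}\sum_{i,n}a_{ij}v_{i,n}$. By (5), $\|x^*\|=1$. For $c\in A_j$, inequality (10) gives

$$\varphi_i(c)\ge\beta b_i+\rho_{ij}-2D_i-D_j\ge\beta(b_i+\rho_{ij})-3D_j .$$

Consequently, every piece satisfies

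$$f_{i,n}(x^*,c)\ge\beta(b_i+\rho_{ij}+a_{ij})-3D_j\ge\beta V_j-3D_j .$$

Thus $r^*(c)\ge\beta V_j-3D_j$. By (13), when all rounds are good, round $t$ has regret at least $\beta\varepsilon_j-4D_j-\kappa(4M+2)$.

Regret is always nonnegative, and $\varepsilon_j\le G$. The lemma follows by taking $\kappa$ small, and then $k$ large in (12). Neither choice depends on the contexts or the bits. ∎

**Proof of the lower bound in Theorem 1.** Let the $z_i$ be the distinct contexts and the $m_i$ their multiplicities. Apply Lemma 6 with $A_i=\{z_i\}$, $D_i=0$ and all $\xi_t=1$. Averaged over the random reward, every agent has regret at least

$$\beta\sum_im_i\varepsilon_i-\delta=\beta\,\Phi_G\Big(\sum_t\delta_{c_t}\Big)-\delta .$$

Some fixed reward forces at least this average. Let $\beta\to1$ and $\delta\to0$. ∎

**Proof of the lower bound in Theorem 2.** Here the reward must be chosen before the contexts are drawn, so we make each chain slightly longer than its expected use. We may assume $T\ge T_0$.

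Let $\nu=T\mu$. Use the oracle $g_t=\xi_t\nabla_xr(x_t,c_t)/q$, with $\xi_t\sim\mathrm{Bernoulli}(q)$. It is unbiased, and its variance is at most $(1/q-1)G^2=\sigma^2$.

Take the partition of Lemma 4, using the exact ball masses as estimates. By inner regularity, choose compact sets $A_i\subset Q_i$ that contain $z_i$ and satisfy $\mu(\bigcup_iA_i)\ge1-T^{-2}$. Set

$$\beta=1-2\sqrt d\,\theta,\qquad m_i=\big\lceil q(1+\theta)\nu(Q_i)+\ell^7\big\rceil .$$

Then (10) holds, and $m_i/q$ is an accurate estimate of $\nu(Q_i)$.

By (7) and a union bound, the following event has probability at least $1-2/T$: all contexts lie in $\bigcup_iA_i$, and each $Q_i$ receives fewer than $m_i$ rounds with $\xi_t=1$. The contexts and bits are independent of the random reward. We may therefore condition on them and apply Lemma 6 on this event, with $\delta=G$. Since $0<\varepsilon_i\le G$, the expected regret is at least

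$$\beta\sum_i\nu(Q_i)\varepsilon_i-4\sum_i\nu(Q_i)D_i-3G.\tag{14}$$

The last two terms are $O(\theta\Phi(\nu))$ by Lemmas 4(a) and 1(a). For the first, accuracy gives

$$(1+2\theta)\sum_i\nu(Q_i)\varepsilon_i\ge\frac1q\sum_im_i\varepsilon_i-\frac{2GN\ell^7}q .$$

The subtracted term is $O(\theta\Phi(\nu))$ by Lemma 4(b). Since $G=S\sqrt q$, Lemmas 2, 1(b) and 4(c) give

$$\frac1q\sum_im_i\varepsilon_i=\frac1q\,\Phi_G\Big(\sum_im_i\delta_{z_i}\Big)=\Phi_S\Big(\sum_i\frac{m_i}q\delta_{z_i}\Big)=(1+O(\theta))\,\Phi(\nu).$$

Hence (14) is at least $(1-O(\theta))\Phi(\nu)$. ∎

## 7 SHARP CONSTANTS

**Proof of Corollary 3.** By Theorems 1 and 2, it suffices to evaluate $\Phi$. Let $\alpha=\frac{d+1}{d+2}$.

(a) First let $p\ge0$ be constant on each cube of a fixed grid, with arbitrary total mass. On a cube $Q$ where $\tau=Tp>0$, choose the bandwidth $\lambda$ so that

$$S^2=\tau L^2\int_{\mathbb R^d}(\lambda-\|u\|)_+^2\,du=\frac{2\omega_d\,\tau L^2\lambda^{d+2}}{(d+1)(d+2)}.$$

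This gives $L\lambda=B_*\tau^{-1/(d+2)}$. Call $z\in Q$ *interior* if $B(z,\lambda)\subset Q$. All but a fraction $o(1)$ of $Q$ is interior. Apply Lemma 1(e) with $V=L\lambda$ at interior points and $V=0$ elsewhere. This yields

$$\Phi(Tp)\ge(1-o(1))\,B_*T^\alpha\int p^\alpha .$$

For the reverse bound, Lemma 1(c) lets us treat each cube separately. Let $K$ be the probability density proportional to $(\lambda-\|u\|)_+$. Put $w(c,z)=\tau^{-1}\sum_\psi K(c-\psi z)$, where $\psi$ ranges over the group generated by reflections in the faces of $Q$. This kernel is symmetric and balanced, and it vanishes for $\|c-z\|>\lambda$.

An interior column is proportional to $(L\lambda-\rho(\cdot,z))_+$. Hence (4) is an equality, and the column costs exactly $L\lambda$. For large $T$, any other column involves at most $2^d$ mirror images and costs at most $(2^d+1)L\lambda$. Integrating gives the matching upper bound.

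For a general density, Lemma 1(a),(d), applied to a grid with $\lceil|\nu|^{1/(d+2)}\rceil$ cubes per side, gives $\Phi(\nu)=O((1+|\nu|)^\alpha)$. By Lemmas 1(c) and 3, any nonnegative integrable $p'$ satisfies

$$|\Phi(Tp)-\Phi(Tp')|\le\Phi(T|p-p'|)=O\big((1+T\|p-p'\|_1)^\alpha\big).$$

Also, $|\int p^\alpha-\int p'^\alpha|\le\|p-p'\|_1^\alpha$. Approximating $p$ in $L^1$ by grid step functions completes the proof.

(b) Rounding up to a multiple of $1/T$ maps $T$ times Lebesgue measure to $\sum_t\delta_{t/T}$. By Lemma 1(d), this changes $\Phi$ by at most $2L$. Now use the computation in (a), with $\omega_1=2$.

(c) The lattice $E_8$ has covolume $1$ and minimum distance $\sqrt2$. Rescale it to minimum distance $a$, where $(La)^{10}=16S^2L^8/T$. It then has $N=(16+o(1))a^{-8}$ points in $C$. Let $\mu_T$ be uniform on these points.

Apply Lemma 1(e) with $V=\min\{La,\,S\sqrt{N/T}\}$ on the support and $V=0$ elsewhere. This gives

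$$\Phi(T\mu_T)\ge(1-o(1))\,(16S^2L^8)^{1/10}\,T^{9/10}.$$

Since $\omega_8=\pi^4/24$, we have $B_*^{10}=1080\,S^2L^8/\pi^4$. The ratio of the two constants is $(2\pi^4/135)^{1/10}>1.037$. Theorem 2 applies because its error term is uniform in $\mu$. ∎

## REFERENCES

[1] J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari. 2008. Optimal strategies and minimax lower bounds for online convex games. In *COLT*.

[2] A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov. 2024. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714.

[3] O. Anava and K. Y. Levy. 2016. $k^*$-nearest neighbors: From global to local. In *NeurIPS*. arXiv:1701.07266.

[4] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199.

[5] O. Besbes, Y. Gur, and A. Zeevi. 2015. Non-stationary stochastic optimization. *Operations Research* 63, 5.

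[6] M. Blondel, V. Seguy, and A. Rolet. 2018. Smooth and sparse optimal transport. In *AISTATS*.

[7] A. Cutkosky. 2019. Combining online learning guarantees. In *COLT*.

[8] D. L. Donoho. 1994. Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probability Theory and Related Fields* 99.

[9] Y. Drori and M. Teboulle. 2016. An optimal variant of Kelley's cutting-plane method. *Mathematical Programming* 160.

[10] E. Hazan and N. Megiddo. 2007. Online learning with prior knowledge. In *COLT*.

[11] A. P. Korostelev. 1993. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications* 38.

[12] W. Li, N. Chen, and L. J. Hong. 2019. A dimension-free algorithm for contextual continuum-armed bandits. arXiv:1907.06550.

[13] R. Mettu and C. G. Plaxton. 2003. The online median problem. *SIAM Journal on Computing* 32, 3.

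[14] M. Najjar, T. Baharav, and I. Bistritz. 2026. Low complexity online contextual learning with continuous actions. In *AAMAS*.

[15] A. S. Nemirovski and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[16] B. Woodworth and N. Srebro. 2017. Lower bound for randomized first order convex optimization. arXiv preprint.

[17] M. Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
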